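# Robust Peak Interference Constraints in MIMO Cognitive Radio Systems: The Exact Cost of Matrix Pricing

Claude

*Autonomous unpublished manuscript*

***Abstract*—A multi-antenna primary user (PU) with an unknown receive beamformer is protected only if the largest eigenvalue of the aggregate interference covariance stays below its limit for all admissible channel errors. This constraint does not split into a sum over the secondary users (SUs). We ask what is lost when it is nevertheless enforced by prices, each SU reporting a matrix bound on its own interference and the PU broadcasting a price matrix. For separate ellipsoidal errors on the SU-to-PU channels and a PU with $N$ antennas, the worst-case loss in power is exactly $\kappa_N=2/(1+\gamma_N)$, where $\gamma_N=\sqrt N\,\Gamma(3/2)\Gamma(N)/\Gamma(N+1/2)$. This factor equals $70/67$ for $N=4$ and increases to $4/(2+\sqrt\pi)$, about 0.254 dB. When $N$ is part of the input, no polynomial-time method guarantees a constant below this limit unless P = NP, either for bounding the interference or for maximizing the sum-rate. The pricing game always has a Nash equilibrium, every equilibrium protects the PUs, and under strong monotonicity a distributed price iteration converges to the equilibrium covariances.**

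***Index Terms*—Cognitive Radio, Game Theory, Grothendieck Inequality, MIMO, Semidefinite Relaxation, Worst-Case Robust Design.**

## I. Introduction

Cognitive Radio (CR) lets SUs transmit in a licensed band as long as the PUs are not disturbed. Limits on the *aggregate* interference use the band better than per-user limits, and they can be enforced by pricing [2]. Since SU-to-PU channels are poorly known, the limits should hold for every channel in an uncertainty region [3], [4].

Yang, Scutari, Song, and Palomar [1] combined these requirements for MIMO systems. Their design uses the fact that the interference seen through a *given* receive filter is additive, so that its worst case is the sum of the individual worst cases. Each SU then reports one number, and each PU sets one price.

A legacy receiver, however, may change its beamformer without notice. The quantity to control is then the interference along the worst direction. A peak constraint is mentioned in [1, Sec. II-A], but it adds up the peaks of the individual SUs, and it can overestimate the peak of the aggregate by a factor of $N$. The true peak is not additive, because the worst errors of all the SUs are tied to one common direction. This raises our question: *can the robust peak of the aggregate interference be priced, and at what cost?*

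**The cost of decentralization.** We replace the scalar reports of [1] by matrices, and we determine the resulting worst-case loss $\kappa_N$ for every $N$ (Theorem 2). It stays below 0.26 dB for any number of SUs and antennas. The main tool is a sharp, inhomogeneous form of the little Grothendieck inequality (Proposition 3).

**Game-theoretical design.** With matrix prices, the SUs play a game whose equilibria exist and satisfy the true peak constraints (Proposition 6). We give a price update that converges under strong monotonicity (Theorem 7).

**Social-oriented design.** Matrix reports reduce the optimal sum-rate by a factor of at most $\kappa_N$, and this is sharp (Proposition 8). Unless P = NP, no polynomial-time method, even a centralized one, guarantees a factor below $\kappa_\infty$ for all $N$ (Theorem 9).

*Notations:* $\mathbf I$ is the identity, $\langle A,B\rangle=\Re\,\mathrm{tr}(A^HB)$, and $[\cdot]^+$ is the projection onto the positive semidefinite cone. We write $\mathcal D=\{X\in\mathbb C^{N\times N}:X\succeq0,\ \mathrm{tr}X=1\}$. Logarithms are natural.

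Section II formulates the problem, Section III computes the loss, and Sections IV and V treat the two designs. Section VI concludes.

## II. System Model and Problem Formulation

### A. System model

There are $I$ SUs and $P$ PUs. SU $i$ has $n_i$ transmit antennas and chooses a covariance $Q_i$ in a compact convex set $\mathcal Q_i$ of positive semidefinite matrices, with $0\in\mathcal Q_i$. Its rate is

$$r_i(Q_i,Q_{-i})=\log\det\Big(\mathbf I+H_{ii}^H\Big(R_{n_i}+\sum_{j\ne i}H_{ij}Q_jH_{ij}^H\Big)^{-1}H_{ii}Q_i\Big),$$

where $R_{n_i}\succ0$. PU $p$ has $N_p$ receive antennas. Its channel from SU $i$ is $G_{pi}=\hat G_{pi}+\Delta_{pi}$, and the errors range separately over

$$\mathcal U_{pi}=\{\Delta:\mathrm{tr}(\Delta T_{pi}\Delta^H)\le\varepsilon_{pi}^2\},\qquad T_{pi}\succ0,\quad\varepsilon_{pi}>0 .$$

**Interference constraints.** The robust peak interference at PU $p$ is

$$\Psi_p(Q)=\max_{\Delta_{pi}\in\mathcal U_{pi},\ i=1,\dots,I}\lambda_{\max}\Big(\sum_iG_{pi}Q_iG_{pi}^H\Big).\tag{1}$$

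Given limits $I_p^{\max}>0$, we call $Q\in\prod_i\mathcal Q_i$ *safe* if $\Psi_p(Q)\le I_p^{\max}$ for all $p$.

A *budget* for $Q_i$ at PU $p$ is a Hermitian matrix in

$$\mathcal S_{pi}(Q_i)=\{S:\ S\succeq G_{pi}Q_iG_{pi}^H\ \text{ for all }\Delta_{pi}\in\mathcal U_{pi}\}.$$

This set depends only on data local to SU $i$. The smallest peak that budgets can certify is

$$\bar\Psi_p(Q)=\min\Big\{\lambda_{\max}\Big(\sum_iS_{pi}\Big):S_{pi}\in\mathcal S_{pi}(Q_i)\Big\}.\tag{2}$$

Clearly $\Psi_p\le\bar\Psi_p$, and both functions are positively homogeneous in $Q$. Let $\bar{\mathcal Q}$ be the set of $Q\in\prod_i\mathcal Q_i$ with $\bar\Psi_p(Q)\le I_p^{\max}$ for all $p$.

### B. Game-theoretical formulation

Let $\tilde{\mathcal Q}_i$ be the compact convex set of tuples $(Q_i,(S_{pi})_p)$ with $Q_i\in\mathcal Q_i$, $S_{pi}\in\mathcal S_{pi}(Q_i)$, and $S_{pi}\preceq I_p^{\max}\mathbf I$. Given price matrices $\Lambda_p\succeq0$, each SU solves

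$$\mathcal G_\Lambda:\qquad\underset{(Q_i,(S_{pi})_p)\in\tilde{\mathcal Q}_i}{\text{maximize}}\quad r_i(Q_i,Q_{-i})-\sum_p\langle\Lambda_p,S_{pi}\rangle .\tag{3a}$$

A Nash equilibrium (NE) of the overall game $\mathcal G$ is an NE of $\mathcal G_\Lambda$ together with prices that satisfy

$$0\preceq\Lambda_p\ \perp\ M_p(S)\triangleq I_p^{\max}\mathbf I-\sum_iS_{pi}\succeq0,\qquad p=1,\dots,P.\tag{3b}$$

For single-antenna PUs, this reduces to the pricing game of [1].

### C. Social-oriented design

The cooperative problem is to maximize $U(Q)=\sum_ir_i(Q)$ over the safe profiles. We denote its value by $U^\star$, and the maximum of $U$ over $\bar{\mathcal Q}$ by $\bar U^\star$.

**Related Works.** The bound (2) amounts to using one S-lemma multiplier per uncertain block. This relaxation is standard, and is known in signal processing as the sign-definiteness lemma [5]. The closest guarantee we know is the complex matrix cube theorem of Ben-Tal, Nemirovski, and Roos [6], which shows that it is tight up to an enlargement of the uncertainty radii by $4/\pi$. Related bounds on robust operator norms appear in [7].

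The number $4/\pi$ (1.05 dB) is also the constant of the complex little Grothendieck inequality [8]. Dimension-dependent versions of that homogeneous inequality appear in [9], and its tight NP-hardness is proved in [10]. These results do not give the best constant for (1). Here we obtain the exact constant in power for each $N$. We also lower the radius factor from $4/\pi$ to the optimal dimension-free value $2/\sqrt\pi$ (Remark 4).

## III. Tightness of Matrix Budgets

We fix one PU and drop the index $p$.

### A. Reformulation

Take a spectral decomposition $T_i^{-1/2}Q_iT_i^{-1/2}=\sum_kq_{ik}v_{ik}v_{ik}^H$, and set $b_{ik}=\hat G_iT_i^{1/2}v_{ik}$. For $X\in\mathcal D$, define

$$\varphi_i(Q_i;X)=\max_{\delta\ge0,\ \|\delta\|\le\varepsilon_i}\ \sum_kq_{ik}\Big(\sqrt{b_{ik}^HXb_{ik}}+\delta_k\Big)^2.\tag{4}$$

**Lemma 1.** *(a) $S\in\mathcal S_i(Q_i)$ if and only if, for some $\eta\ge0$,*

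$$\begin{bmatrix}S-\hat G_iQ_i\hat G_i^H-\eta\varepsilon_i^2\mathbf I&-\hat G_iQ_i\\-Q_i\hat G_i^H&\eta T_i-Q_i\end{bmatrix}\succeq0.\tag{5}$$

*(b) For $X\in\mathcal D$, $\ \inf_{S\in\mathcal S_i(Q_i)}\langle X,S\rangle=\varphi_i(Q_i;X)$.*

*(c) We have*

$$\Psi(Q)=\max_{\|w\|=1}\sum_i\varphi_i(Q_i;ww^H),\qquad\bar\Psi(Q)=\max_{X\in\mathcal D}\sum_i\varphi_i(Q_i;X).$$

*Proof:* See Appendix A. ∎

By (a), computing $\bar\Psi$ is a semidefinite program.

### B. The exact loss

Let $u$ be uniform on the unit sphere of $\mathbb C^N$. Since $|u_1|^2$ has the Beta$(1,N-1)$ law,

$$\gamma_N\triangleq\sqrt N\,\mathbb E|u_1|=\sqrt N\prod_{j=1}^{N-1}\frac{2j}{2j+1}.$$

The sequence $\gamma_N$ decreases from $1$ to $\gamma_\infty=\sqrt\pi/2$. Hence $\kappa_N\triangleq2/(1+\gamma_N)$ increases, as follows.

| $N$ | 1 | 2 | 3 | 4 | 8 | $\infty$ |
|---|---|---|---|---|---|---|
| $\kappa_N$ | 1 | 1.0294 | 1.0396 | $70/67$ | 1.0525 | $4/(2+\sqrt\pi)$ |
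| dB | 0 | 0.126 | 0.169 | 0.190 | 0.222 | 0.254 |

**Theorem 2.** *For a PU with $N$ antennas, any number of SUs, and any $Q_i\succeq0$,*

$$\Psi(Q)\le\bar\Psi(Q)\le\kappa_N\Psi(Q).$$

*For every $N$, the constant $\kappa_N$ is the smallest possible, even for single-antenna SUs with equal powers and radii.*

The upper bound rests on the following inequality.

**Proposition 3.** *For every $X\in\mathcal D$ there is a random unit vector $w\in\mathbb C^N$ such that*

$$\Big(\sqrt{g^HXg}+t\Big)^2\le\kappa_N\,\mathbb E\big(|g^Hw|+t\big)^2\qquad\text{for all }g\in\mathbb C^N,\ t\ge0.\tag{6}$$

*Proof:* See Appendix B. ∎

The classical rounding $\sqrt NX^{1/2}u$ has the right moments, but it is not a unit vector. In a homogeneous problem this is harmless. Here normalization distorts the moments, so we round a *different* matrix, which is supplied by a fixed-point argument.

*Proof of Theorem 2:* Let $X$ and $(\delta_{ik})$ attain $\bar\Psi(Q)$ in Lemma 1(c) and (4), and take $w$ from Proposition 3. Then

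$$\bar\Psi(Q)\le\kappa_N\,\mathbb E\sum_{i,k}q_{ik}\big(|b_{ik}^Hw|+\delta_{ik}\big)^2\le\kappa_N\Psi(Q).$$

For sharpness, take single-antenna SUs with

$$\hat G_i=\sqrt N\,u^{(i)},\qquad T_i=\varepsilon_i=1,\qquad Q_i=1/I,\tag{7}$$

where the $u^{(i)}$ are independent copies of $u$. The choice $X=\mathbf I/N$ gives $\bar\Psi\ge4$. On the other hand,

$$\Psi=\max_{\|w\|=1}\frac1I\sum_i\big(|\hat G_i^Hw|+1\big)^2\longrightarrow2+2\gamma_N$$

almost surely as $I\to\infty$. Indeed, the summands are uniformly Lipschitz in $w$, so the law of large numbers holds uniformly on the sphere. ∎

**Remark 4** (On the uncertainty radii). Let $\Psi^\vartheta$ denote (1) with all radii multiplied by $\vartheta$. Then $\bar\Psi\le\Psi^\vartheta$ for $\vartheta=2/\sqrt\pi$.

To see this, we use Sawa's inequality [11]: for independent uniform phases $\xi_k$, we have $\mathbb E|\sum_ka_k\xi_k|\ge\gamma_\infty\|a\|$. If $X$ has eigenvalues $x_k$, let $w$ have coordinates $\sqrt{x_k}\,\xi_k$ in its eigenbasis. Then $\|w\|=1$ and $\mathbb E(|g^Hw|+\vartheta t)^2\ge(\sqrt{g^HXg}+t)^2$, which replaces (6) in the proof above.

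No smaller $\vartheta$ works for all $N$. In (7) with radii $\varepsilon$, we have $\bar\Psi\ge(1+\varepsilon)^2$ and $\Psi^\vartheta\to1+2\gamma_N\vartheta\varepsilon+\vartheta^2\varepsilon^2$. Letting $\varepsilon\to0$ forces $\vartheta\ge1/\gamma_N$.

**Remark 5** (On scalar prices). Adding individual peaks can lose a factor of $N$: take $N$ single-antenna SUs with orthonormal channels, unit powers, and vanishing radii.

Pricing $L$ receive filters fixed in advance does not scale either. With perfect channel knowledge, it replaces $\lambda_{\max}(Z)$ by $\max_l\langle X_l,Z\rangle$ for some $X_l\succeq0$. Suppose this lies between $\lambda_{\max}(Z)$ and $\rho\lambda_{\max}(Z)$ for all $Z\succeq0$. Taking $Z=\mathbf I$ gives $\mathrm{tr}X_l\le\rho$. Taking $Z=uu^H$, a standard moment bound gives, for integers $m\ge1$,

$$1\le\sum_l\mathbb E(u^HX_lu)^m\le L\rho^m\,\mathbb E|u_1|^{2m}\le L(\rho m/N)^m .$$

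Hence $L\ge\exp\lfloor N/(e\rho)\rfloor$. A price matrix has only $N^2$ real parameters.

## IV. Game-Theoretical Design

Let $\kappa=\max_p\kappa_{N_p}$. By Theorem 2 and homogeneity,

$$\text{every }Q\in\bar{\mathcal Q}\text{ is safe, and }Q/\kappa\in\bar{\mathcal Q}\text{ for every safe }Q.\tag{8}$$

### A. Solution analysis

Following [1], [12], let $F=(F_i)_i$ with

$$F_i(Q)=-H_{ii}^H\Big(R_{n_i}+\sum_jH_{ij}Q_jH_{ij}^H\Big)^{-1}H_{ii}.$$

The variational inequality VI$(\bar{\mathcal Q},F)$ asks for $Q^\star\in\bar{\mathcal Q}$ with $\langle F(Q^\star),Q-Q^\star\rangle\ge0$ for all $Q\in\bar{\mathcal Q}$.

**Proposition 6.** *The game $\mathcal G$ has an NE, and the covariance profiles of its equilibria are exactly the solutions of VI$(\bar{\mathcal Q},F)$. Each such profile $Q^\star$ is safe and satisfies*

$$\sum_ir_i(Q_i,Q^\star_{-i})\le\kappa\,U(Q^\star)\qquad\text{for every safe }Q.\tag{9}$$

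*In particular, $U(Q^\star)\ge U^\star/\kappa$ if $H_{ij}=0$ for all $i\ne j$.*

*Proof:* By concavity of $r_i$ in $Q_i$, a pair $(Q^\star,S^\star)$ is an NE of $\mathcal G_\Lambda$ if and only if it minimizes

$$\langle F(Q^\star),Q\rangle+\sum_{p,i}\langle\Lambda_p,S_{pi}\rangle\quad\text{over }\prod_i\tilde{\mathcal Q}_i.\tag{10}$$

Together with (3b), this is the saddle-point condition for minimizing $\langle F(Q^\star),Q\rangle$ over the same set subject to $M_p(S)\succeq0$ for all $p$. The condition is sufficient for optimality. It is also necessary, because $(0,0)$ is a Slater point for these constraints.

The feasible set of this problem projects onto $\bar{\mathcal Q}$, which proves the equivalence. A solution exists because $\bar{\mathcal Q}$ is compact and convex and $F$ is continuous. Safety follows from (8).

For safe $Q$, concavity and $r_i(0,Q_{-i}^\star)=0$ give

$$\frac1\kappa\sum_ir_i(Q_i,Q^\star_{-i})\le\sum_ir_i(Q_i/\kappa,Q^\star_{-i})\le U(Q^\star)-\langle F(Q^\star),Q/\kappa-Q^\star\rangle .$$

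The last inner product is nonnegative by (8), which proves (9). ∎

### B. Distributed algorithm

> **Algorithm 1: Projected Matrix Price Update**
>
> **Data:** $\Lambda^0\succeq0$ and step-sizes $s^\nu>0$. Set $\nu=0$.
>
> **(S.1):** Compute an NE $(Q^\nu,S^\nu)$ of $\mathcal G_{\Lambda^\nu}$.
>
> **(S.2):** Each PU sets $\Lambda_p^{\nu+1}=[\Lambda_p^\nu-s^\nu M_p(S^\nu)]^+$.
>
> **(S.3):** Set $\nu\leftarrow\nu+1$ and return to (S.1).

Step (S.1) is well defined, since (10) is a variational inequality on a compact convex set.

**Theorem 7.** *Suppose that, for some $c>0$,*

$$\langle F(Q)-F(Q'),Q-Q'\rangle\ge c\|Q-Q'\|^2\quad\text{on }\prod_i\mathcal Q_i .$$

*Then all equilibria of $\mathcal G$ have the same covariance profile $Q^\star$. If moreover $\sum_\nu s^\nu=\infty$ and $\sum_\nu(s^\nu)^2<\infty$, then $Q^\nu\to Q^\star$.*

*Proof:* See Appendix C. ∎

**Discussion on the implementation.** Strong monotonicity is also the property behind the convergence analysis of the price update in [1]. Each report and each price consists of $N_p^2$ real numbers, and a PU needs only the sum of the reports. Intermediate iterates need not be safe.

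Prices retain a simple meaning. Write $\Lambda_p=\mu X$ with $X\in\mathcal D$, and ignore the cap on $S_{pi}$. By Lemma 1(b), the infimal payment of SU $i$ is $\mu\varphi_i(Q_i;X)$. This is the penalty of [1] for the nominal effective channel $X^{1/2}\hat G_{pi}$. The PU thus announces a receive filter along with a scalar price.

## V. Social-Oriented Sum-Rate Maximization

**Proposition 8.** *For every safe $Q$, the profile $Q/\kappa\in\bar{\mathcal Q}$ satisfies*

$$r_i(Q/\kappa)\ge\max\{r_i(Q)/\kappa,\ r_i(Q)-n_i\log\kappa\}\qquad\text{for all }i.$$

*Hence $U^\star/\kappa\le\bar U^\star\le U^\star$. For one PU with $N$ antennas, the factor $\kappa_N$ in this sum-rate bound cannot be reduced.*

*Proof:* Lowering the interference increases the rate, so $r_i(Q/\kappa)\ge r_i(Q_i/\kappa,Q_{-i})$. Now apply, to each of the $n_i$ eigenmodes, the inequality

$$\log(1+\lambda/\kappa)\ge\max\{\kappa^{-1}\log(1+\lambda),\ \log(1+\lambda)-\log\kappa\}.$$

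For sharpness, use the channels (7) with $\mathcal Q_i=[0,1/I]$, rates $r_i=\log(1+Q_i)$, and $I^{\max}=\Psi(1/I,\dots,1/I)$. Then $U^\star=I\log(1+1/I)\to1$. Since $\bar\Psi(Q)\ge4\sum_iQ_i$, we have $\bar U^\star\le I^{\max}/4\to1/\kappa_N$. ∎

The loss is therefore below 0.085 bit per transmit antenna. In the worst case, no efficient method does better.

**Theorem 9.** *Fix $\rho<\kappa_\infty=4/(2+\sqrt\pi)$, and let $N$ be part of the input. Unless P = NP, no polynomial-time algorithm performs either of the following tasks on all instances:*

*(a) given $Q$, output a number in $[\Psi(Q),\rho\Psi(Q)]$;*

*(b) output a safe $Q$ with $U(Q)\ge U^\star/\rho$.*

*This holds even for one PU, single-antenna SUs, $T_i=\varepsilon_i=1$, and $H_{ij}=0$ for $i\ne j$.*

*Proof:* See Appendix D. ∎

**Remark 10** (On the scope of Theorem 9). The hard instances have a concave sum-rate, so the difficulty comes entirely from protecting the PU. On these instances, every NE of $\mathcal G$ attains the threshold, by Proposition 6. When the SUs interfere with one another, maximizing $U$ over $\bar{\mathcal Q}$ is in general nonconvex, and Proposition 8 only compares optimal values. For fixed $N$, $\Psi$ can be approximated to any accuracy by discretizing the sphere.

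## VI. Conclusions

The robust peak of the aggregate interference is not additive across SUs, yet matrix prices enforce it at a worst-case cost of exactly $\kappa_N$ in power and in optimal sum-rate. For the four-antenna PU simulated in [1], this factor is $70/67$. As $N$ grows it tends to $4/(2+\sqrt\pi)$, which is also the limit of polynomial-time computation unless P = NP.

## Appendix A: Proof of Lemma 1

We drop the index $i$ in (a) and (b).

(a) Fix $w\ne0$. As $\Delta$ ranges over $\mathcal U$, the vector $d=\Delta^Hw$ ranges over $\{d:d^HTd\le\varepsilon^2\|w\|^2\}$; each such $d$ is attained by $\Delta=wd^H/\|w\|^2$. Thus $S$ is a budget if and only if

$$\varepsilon^2\|w\|^2-d^HTd\ge0\ \Longrightarrow\ w^HSw-(\hat G^Hw+d)^HQ(\hat G^Hw+d)\ge0 .$$

The premise holds strictly when $d=0$ and $w\ne0$. By the S-lemma [13], the implication is equivalent to (5).

(b) Write $d=T^{-1/2}\sum_kd_kv_k$. Then

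$$d^HTd=\sum_k|d_k|^2,\qquad(\hat G^Hw+d)^HQ(\hat G^Hw+d)=\sum_kq_k|b_k^Hw+d_k|^2.\tag{11}$$

Condition (5) forces $\eta\ge\max_kq_k$, and it is preserved by $(S,\eta)\mapsto(S+\theta\varepsilon^2\mathbf I,\eta+\theta)$ for $\theta>0$. We may therefore restrict the infimum to $\eta>\max_kq_k$. Eliminating the $d_k$ then turns (5) into

$$S\succeq\eta\varepsilon^2\mathbf I+\sum_k\frac{\eta q_k}{\eta-q_k}\,b_kb_k^H .$$

With $a_k=\sqrt{b_k^HXb_k}$, it follows that

$$\inf_S\langle X,S\rangle=\inf_{\eta>\max_kq_k}\Big\{\eta\varepsilon^2+\sum_k\frac{\eta q_k}{\eta-q_k}\,a_k^2\Big\}.$$

The right side depends on $X$ and the $b_k$ only through the $a_k$. It therefore equals the least budget at a single-antenna PU with $b_k=a_k$. By (11), that budget is $\max_{\|d\|\le\varepsilon}\sum_kq_k|a_k+d_k|^2$, which is (4).

(c) By (11), the worst-case interference of SU $i$ along a unit vector $w$ is $\varphi_i(Q_i;ww^H)$. This gives the first formula. For the second, write $\lambda_{\max}(\cdot)=\max_{X\in\mathcal D}\langle X,\cdot\rangle$ in (2), apply the minimax theorem ($\mathcal D$ is compact), and use (b). ∎

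## Appendix B: Proof of Proposition 3

We first prove an inequality for arbitrary random unit vectors. For positive weights $h_k$, write $\langle v,v'\rangle_h=\sum_kh_kv_kv'_k$, with associated norm $\|\cdot\|_h$.

**Lemma 11.** *Let $v$ be a random unit vector in $\mathbb R^n$ with mean $\alpha$ and coordinate variances $\sigma_k^2$. For all positive weights $h$,*

$$\Big(\sum_k\sigma_k^2\Big)^2\le\Big[(\mathbb E\|v\|_h)^2-\|\alpha\|_h^2\Big]\sum_k\frac{\sigma_k^2}{h_k}.$$

*Proof:* Let $v'$ be an independent copy of $v$. Put $a=\|v\|_h$, $a'=\|v'\|_h$, and $D=\frac12\|v-v'\|^2=1-\langle v,v'\rangle$. The vector $e=a'v-av'$ satisfies

$$\langle e,v-v'\rangle=(a+a')D,\qquad\|e\|_h^2=2aa'\big(aa'-\langle v,v'\rangle_h\big).$$

By the Cauchy–Schwarz inequality, $(a+a')^2D^2\le\|e\|_h^2\,\|v-v'\|_{1/h}^2$. Since $(a+a')^2\ge4aa'$, we obtain

$$D^2\le\big(aa'-\langle v,v'\rangle_h\big)\cdot\tfrac12\|v-v'\|_{1/h}^2 .$$

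Take square roots and expectations, and apply Cauchy–Schwarz again. The result follows from

$$\mathbb ED=\sum_k\sigma_k^2,\qquad\mathbb E\big[aa'-\langle v,v'\rangle_h\big]=(\mathbb E\|v\|_h)^2-\|\alpha\|_h^2,\qquad\tfrac12\mathbb E\|v-v'\|_{1/h}^2=\sum_k\frac{\sigma_k^2}{h_k}.\qquad∎$$

We now prove the proposition. The case $N=1$ is trivial, so let $N\ge2$. By a unitary change of basis, assume $X=\mathrm{diag}(x)$. Put $\gamma=\gamma_N$ and $\tau=\sqrt{(1-\gamma)/(1+\gamma)}$, so that

$$1+\tau^2=\kappa_N,\qquad\frac{2\tau}{1-\tau^2}=\frac{\sqrt{1-\gamma^2}}{\gamma}.\tag{12}$$

**Step 1: A family of laws.** For $z$ in the probability simplex of $\mathbb R^N$, let $y=\sqrt N\,\mathrm{diag}(z)^{1/2}u$ and $m=\mathbb E\|y\|$. Define the law of a unit vector $w$ by

$$\mathbb E_zf(w)=\frac1m\,\mathbb E\big[\|y\|\,f(y/\|y\|)\big].$$

(The weight $\|y\|^2$ would give the Scrooge ensemble of [14].) With the weight $\|y\|$, we have $\mathbb E_zf(w)=\mathbb Ef(y)/m$ whenever $f$ is positively homogeneous of degree one.

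Let $\alpha_k(z)$ and $\sigma_k(z)$ be the mean and standard deviation of $|w_k|$. They are continuous in $z$ by dominated convergence, they vanish when $z_k=0$, and $\sum_k(\alpha_k^2+\sigma_k^2)=1$.

Unitary invariance of $u$ gives $\mathbb E|g^Hy|=\gamma(\sum_kz_k|g_k|^2)^{1/2}$. In particular, $\alpha_k=\gamma\sqrt{z_k}/m$. The law of $w$ is invariant under coordinatewise phase rotations, so $\mathbb E_zww^H=\mathrm{diag}(\alpha_k^2+\sigma_k^2)$. Therefore, for every $g$,

$$\mathbb E_z|g^Hw|=\Big(\sum_k\alpha_k^2|g_k|^2\Big)^{1/2},\qquad\mathrm{Var}_z|g^Hw|=\sum_k\sigma_k^2|g_k|^2.\tag{13}$$

**Step 2: The key estimate.** We claim that, for every $z$,

$$\sum_k(\alpha_k+\tau\sigma_k)^2\ge1.\tag{14}$$

Restrict all sums to the support of $z$, where $\alpha_k>0$, and let $v=(|w_k|)_k$. Homogeneity and Jensen's inequality give

$$\mathbb E_z\|v\|_h=\frac1m\,\mathbb E\Big(\sum_kh_k|y_k|^2\Big)^{1/2}\le\frac1m\Big(\sum_kh_kz_k\Big)^{1/2}=\frac{\|\alpha\|_h}{\gamma}.$$

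Lemma 11 then yields

$$\Big(\sum_k\sigma_k^2\Big)^2\le\frac{1-\gamma^2}{\gamma^2}\Big(\sum_kh_k\alpha_k^2\Big)\Big(\sum_k\frac{\sigma_k^2}{h_k}\Big).$$

Choose $h_k=(\sigma_k+\theta)/\alpha_k$ and let $\theta\downarrow0$. By (12), this gives $(1-\tau^2)\sum_k\sigma_k^2\le2\tau\sum_k\alpha_k\sigma_k$. The claim follows, because

$$\sum_k(\alpha_k+\tau\sigma_k)^2=1+2\tau\sum_k\alpha_k\sigma_k-(1-\tau^2)\sum_k\sigma_k^2 .$$

**Step 3: Choice of $z$.** The Knaster–Kuratowski–Mazurkiewicz lemma [15] states that closed subsets $C_1,\dots,C_N$ of the simplex have a common point if every $z$ lies in some $C_k$ with $z_k>0$. Take

$$C_k=\{z:\alpha_k(z)+\tau\sigma_k(z)\ge\sqrt{x_k}\}.$$

These sets are closed. If some $z$ lay in no $C_k$ with $z_k>0$, the sum in (14) would be less than $\sum_kx_k=1$, a contradiction. Hence there is a point $z\in\bigcap_kC_k$.

**Step 4: Conclusion.** For this $z$, let $\bar m$ and $\bar\sigma$ be the mean and standard deviation of $|g^Hw|$. The triangle inequality and (13) give

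$$\sqrt{g^HXg}\le\Big(\sum_k(\alpha_k+\tau\sigma_k)^2|g_k|^2\Big)^{1/2}\le\bar m+\tau\bar\sigma .$$

By Cauchy–Schwarz and (12), for $t\ge0$,

$$\Big(\sqrt{g^HXg}+t\Big)^2\le(1+\tau^2)\big[(\bar m+t)^2+\bar\sigma^2\big]=\kappa_N\,\mathbb E_z\big(|g^Hw|+t\big)^2.\qquad∎$$

## Appendix C: Proof of Theorem 7

Uniqueness follows from Proposition 6 and strong monotonicity. Let $(Q,S)$ and $(Q',S')$ be equilibria of $\mathcal G_\Lambda$ and $\mathcal G_{\Lambda'}$. Adding their optimality conditions (10), as in [1, App. A], gives

$$c\|Q-Q'\|^2\le\langle\Lambda-\Lambda',M(S)-M(S')\rangle.\tag{15}$$

Let $B$ bound $\|M(S)\|$ on $\prod_i\tilde{\mathcal Q}_i$, and let $(Q^\star,S^\star,\Lambda^\star)$ be an NE of $\mathcal G$. By (3b), $\langle M(S^\star),\Lambda^\nu-\Lambda^\star\rangle\ge0$. Since the projection is nonexpansive, (15) yields

$$\|\Lambda^{\nu+1}-\Lambda^\star\|^2\le\|\Lambda^\nu-\Lambda^\star\|^2-2cs^\nu\|Q^\nu-Q^\star\|^2+(s^\nu B)^2 .$$

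Hence $\sum_\nu s^\nu\|Q^\nu-Q^\star\|^2<\infty$.

Moreover, $\|\Lambda^{\nu+1}-\Lambda^\nu\|\le s^\nu B$, so (15) gives $c\|Q^j-Q^\nu\|^2\le2B^2\sum_{l=\nu}^{j-1}s^l$ for $j\ge\nu$. Suppose that $\|Q^\nu-Q^\star\|\ge2\theta>0$ for infinitely many $\nu$, and put $\ell=c\theta^2/(2B^2)$.

For each such $\nu$, let $\nu'$ be the largest index with $\sum_{l=\nu}^{\nu'-1}s^l\le\ell$. Then $\|Q^j-Q^\star\|\ge\theta$ for $\nu\le j\le\nu'$, and $\sum_{j=\nu}^{\nu'}s^j>\ell$. Every tail of the convergent series above therefore exceeds $\ell\theta^2$, a contradiction. ∎

## Appendix D: Proof of Theorem 9

We use the following result of Briët, Regev, and Saket [10, Th. 1.3]. Given nonzero vectors $f_1,\dots,f_I\in\mathbb C^N$, it is NP-hard to approximate $\omega_0=\max_{\|w\|=1}\sum_i|f_i^Hw|$ within any constant factor greater than $\gamma_\infty=\sqrt\pi/2$.

**Normalization.** Let $V^2$ be the infimum of $\lambda_{\max}(\sum_if_if_i^H/\bar q_i)$ over positive probability vectors $\bar q$. By Schur complements, this is a semidefinite program. By the minimax theorem,

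$$V=\max_{X\in\mathcal D}\sum_i\sqrt{f_i^HXf_i}.$$

For a maximizer $X$ and $y\sim\mathcal{CN}(0,X)$, we get $\gamma_\infty V=\mathbb E\sum_i|f_i^Hy|\le\omega_0\,\mathbb E\|y\|\le\omega_0$.

Fix a small rational $\zeta>0$. In polynomial time, compute a rational positive probability vector $\bar q$ and a rational $\bar V\le(1+\zeta)V$ with $\sum_if_if_i^H/\bar q_i\preceq\bar V^2\mathbf I$. Set $\hat G_i=f_i/(\bar q_i\bar V)$. Then $\sum_i\bar q_i\hat G_i\hat G_i^H\preceq\mathbf I$, and

$$\omega\triangleq\max_{\|w\|=1}\sum_i\bar q_i|\hat G_i^Hw|=\frac{\omega_0}{\bar V}\in\Big[\frac{\gamma_\infty}{1+\zeta},\,1\Big].$$

Call the instance *low* if $\omega\le\gamma_\infty+\zeta$, and *high* if $\omega\ge1-\zeta$. A polynomial-time test separating these two cases would, on every instance, place $\omega$ in $(\gamma_\infty+\zeta,1]$ or in $[\gamma_\infty/(1+\zeta),1-\zeta)$. It would thus approximate $\omega_0$ within the factor $\min\{\gamma_\infty+\zeta,\ \gamma_\infty/(1-\zeta^2)\}>\gamma_\infty$, which implies P = NP. It remains to build such a test from (a) or (b).

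**The CR instance.** Take single-antenna SUs with nominal channels $\hat G_i$, $T_i=\varepsilon_i=1$, and powers $q_i\in\mathcal Q_i=[0,\bar q_i]$. Then $\Psi(q)=\max_{\|w\|=1}\sum_iq_i(|\hat G_i^Hw|+1)^2$. In the low case,

$$\Psi(\bar q)\le2+2\omega\le2+\sqrt\pi+2\zeta.\tag{16}$$

In the high case, let $w$ attain $\omega$ and put $t_i=|\hat G_i^Hw|$. Then $\sum_i\bar q_i(1-t_i)^2\le2-2\omega\le2\zeta$. Hence, for all $0\le q\le\bar q$,

$$\Psi(q)\ge4\sum_iq_it_i\ge4\sum_iq_i-4\sum_i\bar q_i|1-t_i|\ge4\sum_iq_i-4\sqrt{2\zeta}.\tag{17}$$

(a) For small $\zeta$, we have $\rho(2+\sqrt\pi+2\zeta)<4-4\sqrt{2\zeta}$. By (16) and (17), an estimate of $\Psi(\bar q)$ within the factor $\rho$ separates the two cases.

(b) Choose the direct channels and noise so that $r_i=\log(1+\zeta q_i)$, and fix a rational $I^{\max}\in[2+\sqrt\pi+2\zeta,\ 2+\sqrt\pi+3\zeta]$. In the low case $\bar q$ is safe, so $U^\star\ge\log(1+\zeta)$. The output $q$ then satisfies

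$$\sum_iq_i\ge\frac{U(q)}{\zeta}\ge\frac{\log(1+\zeta)}{\rho\zeta}.$$

In the high case, (17) shows that every safe $q$ has $\sum_iq_i\le I^{\max}/4+\sqrt{2\zeta}$. As $\zeta\to0$, these two bounds tend to $1/\rho$ and $1/\kappa_\infty<1/\rho$, respectively. For small $\zeta$, the total power of the output therefore separates the two cases. ∎

## References

[1] Y. Yang, G. Scutari, P. Song, and D. P. Palomar, "Robust MIMO cognitive radio systems under interference temperature constraints," *IEEE J. Sel. Areas Commun.*, vol. 31, no. 11, 2013.

[2] J.-S. Pang, G. Scutari, D. P. Palomar, and F. Facchinei, "Design of cognitive radio systems under temperature-interference constraints: A variational inequality approach," *IEEE Trans. Signal Process.*, vol. 58, no. 6, 2010.

[3] J. Wang, G. Scutari, and D. P. Palomar, "Robust MIMO cognitive radio via game theory," *IEEE Trans. Signal Process.*, vol. 59, no. 3, 2011.

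[4] Y. Zhang, E. Dall'Anese, and G. B. Giannakis, "Distributed optimal beamformers for cognitive radios robust to channel uncertainties," *IEEE Trans. Signal Process.*, vol. 60, no. 12, 2012.

[5] E. A. Gharavol and E. G. Larsson, "The sign-definiteness lemma and its applications to robust transceiver optimization for multiuser MIMO systems," *IEEE Trans. Signal Process.*, vol. 61, no. 2, 2013.

[6] A. Ben-Tal, A. Nemirovski, and C. Roos, "Extended matrix cube theorems with applications to μ-theory in control," *Math. Oper. Res.*, vol. 28, no. 3, 2003.

[7] A. Juditsky, G. Kotsalis, and A. Nemirovski, "Tight computationally efficient approximation of matrix norms with applications," *Open J. Math. Optim.*, vol. 3, art. 7, 2022.

[8] A. M.-C. So, J. Zhang, and Y. Ye, "On approximating complex quadratic optimization problems via semidefinite programming relaxations," *Math. Program.*, vol. 110, 2007.

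[9] J. Briët, F. M. de Oliveira Filho, and F. Vallentin, "The positive semidefinite Grothendieck problem with rank constraint," in *Proc. ICALP*, 2010.

[10] J. Briët, O. Regev, and R. Saket, "Tight hardness of the non-commutative Grothendieck problem," *Theory Comput.*, vol. 13, 2017; arXiv:1412.4413.

[11] J. Sawa, "The best constant in the Khintchine inequality for complex Steinhaus variables, the case $p=1$," *Studia Math.*, vol. 81, 1985.

[12] G. Scutari, F. Facchinei, J.-S. Pang, and D. P. Palomar, "Real and complex monotone communication games," *IEEE Trans. Inf. Theory*, vol. 60, no. 7, 2014.

[13] I. Pólik and T. Terlaky, "A survey of the S-lemma," *SIAM Rev.*, vol. 49, no. 3, 2007.

[14] R. Jozsa, D. Robb, and W. K. Wootters, "Lower bound for accessible information in quantum mechanics," *Phys. Rev. A*, vol. 49, 1994.

[15] B. Knaster, C. Kuratowski, and S. Mazurkiewicz, "Ein Beweis des Fixpunktsatzes für $n$-dimensionale Simplexe," *Fund. Math.*, vol. 14, 1929.
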